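\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Second-Order Load Exponents of Large Two-dimensional Ultra-Dense Networks with Small Caches: Uncoded versus Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-dimensional (2D) caching-aided ultra-dense network (UDN) of Cheng, Xu, Zhang and Wu has $K_1K_2$ cache nodes on a wrap-around grid and $\nu\in\{3,7,8\}$ users per node, each of which reads up to four neighboring nodes. For large grids and a small memory ratio $\mu=M/N$, both of their schemes have transmission load $\nu/\mu-O(1)$. In this paper we determine, up to constant factors, how many more files can be saved. We assume that $\mu$ is sufficiently small, that both sides of the grid are sufficiently large in terms of $\mu$, and that there are at least as many files as users. First, we show that the optimal load under uncoded placement is $\nu/\mu-\Theta(\mu^{-1/2})$. Then we show that the optimal load under linear placement is $\nu/\mu-\Theta(\mu^{-3/5})$. Hence coding in the caches keeps the leading term but changes the exponent of the second one. Both schemes are explicit and binary, and their placements treat each file separately. Both lower bounds allow arbitrary delivery, and the second also allows the caches to mix different files. Nonlinear placement is not covered.
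\end{abstract}

\section{Introduction}
Caches that are filled before the demands are known allow one broadcast packet to serve many users. Maddah-Ali and Niesen (MN) \cite{MN} showed that $K$ users, each caching $M$ out of $N$ files, can be served with load $(K-t)/(t+1)$ when $t=KM/N$ is an integer. For $N\geq K$ this load is optimal under uncoded placement \cite{WTP,YMA}, and it is within a factor of about $2$ of the optimum under any placement \cite{YMA2}.

In a dense cellular network the caches belong to access points, and a user may read several of them. This multi-access problem was introduced on a ring in \cite{HKD}. For the ring, \cite{WWCC} recently found the optimal delivery for the standard cyclic placement and proved it to be within a factor of $2$ of the best uncoded placement. When every set of $L$ caches has a user, the scheme of \cite{MKR} is optimal under uncoded placement \cite{BE}, and \cite{NR} improved it by a coded placement that removes duplicates among the caches of one user. Arbitrary topologies were studied in \cite{YWCYQC}, with a lower bound from acyclic index coding, and grids with square access windows in \cite{ZWCC}.

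The closest work is that of Cheng, Xu, Zhang and Wu \cite{CXZW}. In their two-dimensional (2D) caching-aided ultra-dense network (UDN), every node of a grid serves a disc. Depending on the radius, this produces $\nu=3$, $8$ or $7$ kinds of users per node. Their Scheme A runs the MN scheme once for each kind, and their Scheme B compresses the resulting signals. Put $\mu=M/N$. As the grid grows, the loads of both schemes tend to values of the form
\begin{equation}\label{eq:AB}
\nu/\mu-\nu+O(\mu)\qquad(\mu\to0).
\end{equation}
The multiplicative gaps to the optimum stated in \cite{CXZW} are $18$, $48$ and $42$, respectively.

In this paper we ask how far \eqref{eq:AB} can be lowered. Our answers hold for every sufficiently small $\mu$, for all grids whose two sides are large enough in terms of $\mu$, and for at least as many files as users. They are as follows.
\begin{itemize}
\item We construct Scheme C, with uncoded placement and load at most $\nu/\mu-\mu^{-1/2}+2$. It serves a path of $h$ two-node users with $h-1$ messages.
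\item We construct Scheme D, with linear placement and load at most $\nu/\mu-\frac{\nu}{100}\mu^{-3/5}$. It saves memory on packets that are needed by two users who may be many grid steps apart.
\item We prove that, whatever the delivery, uncoded placement needs load at least $\nu/\mu-41\nu\mu^{-1/2}$ and linear placement needs load at least $\nu/\mu-44\nu\mu^{-3/5}$.
\end{itemize}
So the leading term of \eqref{eq:AB} is optimal among linear placements, and the exponents $1/2$ and $3/5$ are both exact. In particular, linear placement beats every uncoded placement by a number of files that is unbounded as $\mu\to0$, however large the library is. To the best of our knowledge, neither exponent was known.

Section \ref{sec:system} describes the system and a tool used by both schemes. Sections \ref{sec:C} and \ref{sec:D} present Schemes C and D. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

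We use the following notations. For a positive integer $m$, $[m]=\{1,\ldots,m\}$, and $(z)^+=\max\{z,0\}$. Sums of packets are bitwise XORs.

\section{2D caching-aided UDN system and array placement}\label{sec:system}
In this section we recall the system of \cite{CXZW} and fix a way of indexing packets.

\subsection{The 2D Caching-aided UDN System}
The cache nodes form the torus $\mathbb{Z}_{K_1}\times\mathbb{Z}_{K_2}$, and a user is identified with the set of nodes that it reads. According to \cite[Section III-A]{CXZW}, the users are all the translates of some of the following shapes in $\{0,1\}^2$:
\begin{itemize}
\item Type I: a single node;
\item Type II: a horizontal pair and a vertical pair;
\item Type III: the four sets of three nodes;
\item Type IV: all four nodes.
\end{itemize}
Service radius $r=\frac{\sqrt2}{2}$ gives Types I and II ($\nu=3$ shapes), $\frac{\sqrt2}{2}<r<1$ gives all types ($\nu=8$), and $r=1$ gives Types II--IV ($\nu=7$). There are $U=\nu K_1K_2$ users. The server has $N\geq U$ files $W_1,\ldots,W_N$, each consisting of $F$ symbols of a finite field. All symbols are independent and uniform. A scheme has two phases.
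\begin{itemize}
\item Placement phase: The placement is \emph{linear} if each node stores at most $MF$ linear combinations of the $NF$ library symbols. It is \emph{uncoded} if each of these combinations is a single library symbol, as in \cite{CXZW}.
\item Delivery phase: Each user $u$ requests a file $W_{d_u}$. The server broadcasts an arbitrary function $X_{\mathbf d}$ of the library, of length at most $RF$ symbols. For every demand vector $\mathbf d$, each user must recover its file from $\mathbf d$, $X_{\mathbf d}$ and its nodes.
\end{itemize}
Let $R^*_{\rm u}$ and $R^*_{\rm lin}$ be the infima of the load $R$ under uncoded and linear placement, taken over all fields and all $F$.

We choose one node in each shape and call its translate the \emph{anchor} of the corresponding user. Every node is then the anchor of exactly $\nu$ users. Given $\ell$, we place $\lfloor K_1/\ell\rfloor\lfloor K_2/\ell\rfloor$ disjoint $\ell\times\ell$ \emph{squares} in the torus. The fraction of nodes outside the squares is denoted by $\zeta$, so $\zeta\leq \ell/K_1+\ell/K_2$.

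In a construction it suffices to bound the average memory of the nodes. Indeed, cutting every file into $K_1K_2$ parts and using a different translate of the scheme on each part equalizes the memories and preserves the load.

\subsection{Arrays, Slices and Rounds}
We index packets by vectors, as in the partition-type schemes of \cite{YCTC,TR}. There are $m$ \emph{groups} and a set $\Omega$ of $q$ \emph{labels}. An \emph{array} is a family $P=(P[\omega])_{\omega\in\Omega^m}$ of binary packets of equal length. For a group $\beta\in[m]$ and a label $x$, the \emph{$\beta$-slice} $P|_x$ is the subarray with $\omega_\beta=x$, indexed by the remaining coordinates $\omega_{-\beta}$. The group will be clear from the context.

Let $\mathbf P$ be a list of arrays, and let $\mathbf P|_x$ be the list of their slices. In a \emph{round}, the server chooses for every group $\beta$ and label $x$ a \emph{message} $V^\beta_x$, which is a sum of $\beta$-slices of arrays in $\mathbf P$, and forms the array
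\begin{equation}\label{eq:round}
X[\omega]=\sum_{\beta\in[m]}V^\beta_{\omega_\beta}[\omega_{-\beta}].
\end{equation}

\begin{lemma}\label{lem:round}\rm
For each group $\beta$ there is a linear map $L$, not depending on $x$, such that $X|_x=V^\beta_x+L(\mathbf P|_x)$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
The term of a group $\beta'$ in \eqref{eq:round} is a sum of arrays of $\mathbf P$, each multiplied by a binary $q\times q$ matrix along coordinate $\beta'$. For $\beta'\neq\beta$ this operation commutes with taking $\beta$-slices.
\end{proof}
Thus one round delivers $V_x^\beta$ to every user that knows $\mathbf P|_x$, for all $\beta$ and $x$ at once.

\section{Scheme C with uncoded placement}\label{sec:C}
In this section we use the fact that a Type II user receives the messages of both of its nodes. Let $\ell\geq2$ and $q\geq\ell^2$ be integers. Every square is a group, and every node outside the squares is a group by itself.

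\textbf{The placement phase.} The nodes of a square receive distinct labels, one each. A node outside the squares receives two labels. Each file is cut into two halves, each half is an array, and $\mathbf P$ is the list of these $2N$ arrays. A node stores $\mathbf P|_x$ for each of its labels $x$, with slices taken in its own group.

\textbf{The delivery phase.} We build a list of messages for every node. A Type II user takes one of its nodes as anchor for the first half of its file and the other node for the second half. For each user and each half, we put on the list of the anchor all slices of the requested half that the anchor does not store. Each list has at most $2\nu(q-1)$ entries, with equality inside the squares.

We now shorten the lists in each square, using coordinates in $[\ell]^2$. Consider all ordered pairs of nodes $a=(i,j)$ and $b=(i',j')$ with
\begin{equation}\label{eq:pairs}
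i'-i\equiv j'-j\not\equiv0\pmod \ell .
\end{equation}
Let $a=a_0,a_1,\ldots,a_h=b$ be the path in the square that follows row $i$ and then column $j'$. Each edge $\{a_{t-1},a_t\}$ is a user. Fix one of the two halves. Let $w_t$ be the slice requested by this user at the label of $b$ if the edge is horizontal, and at the label of $a$ if it is vertical. This slice is on a list, because $b$ is not in row $i$ and $a$ is not in column $j'$. No list entry is selected twice, since by \eqref{eq:pairs} the pair $(a,b)$ is determined by $i$ and $b$, and also by $j'$ and $a$.

Let $z_0$ be the sum of the $w_t$ over the vertical edges, and put $z_t=z_{t-1}+w_t$. Then $z_h$ is the sum of the $w_t$ over the horizontal edges. Hence $z_0$ can be computed from node $a$, and $z_h$ from node $b$. We delete $w_1,\ldots,w_h$ from the lists and add $z_t$ to the list of $a_t$ for $0<t<h$. User $\{a_{t-1},a_t\}$ still obtains $w_t=z_{t-1}+z_t$.

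Over the two halves, every edge of the path removes one entry at each of its ends. So the lists of the interior nodes keep their lengths, and those of $a$ and $b$ lose one entry each. Every node of the square starts $\ell-1$ paths and ends $\ell-1$ paths, so its final list has $2\nu(q-1)-2(\ell-1)$ entries. By Lemma \ref{lem:round}, this many rounds deliver all lists in the squares. They also suffice for the other nodes, which need at most $\nu(q-1)$ rounds. Each round costs half a file.

For a given $\mu$ we take $q=\lfloor1/\mu\rfloor+1$ and $\ell=\lfloor\sqrt q\rfloor\geq\mu^{-1/2}-1$. Then $(1+\zeta)/q\leq\mu$ on large grids, and we obtain the following result.

\begin{theorem}[Scheme C]\label{th:C}\rm
For integers $\ell\geq2$ and $q\geq\ell^2$ there is a scheme with uncoded placement, memory ratio $(1+\zeta)/q$ and load $\nu(q-1)-(\ell-1)$. Hence, for fixed $0<\mu\leq1/4$ and all sufficiently large $K_1,K_2$,
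\[
R^*_{\rm u}\leq \nu/\mu-\mu^{-1/2}+2 .
\]
\end{theorem}

\begin{example}\rm
Let $\nu=8$ and $\mu=1/100$, and let $K_1,K_2$ be multiples of $10$. As the grid grows, the loads of Schemes A and B tend to $792$ and about $791.6$. Scheme C with $q=100$ and $\ell=10$ has load $783$.
\end{example}

\section{Improved Scheme D by coding the placement}\label{sec:D}
In this section paths are used to save memory instead of messages.

\subsection{Research Motivation}
Suppose that two users need the same packet $z$ as side information, and that the Type II users on a path between them need $w_1,\ldots,w_h$. Let the nodes of the path store
\[
z,\quad z+w_1,\quad\ldots,\quad z+w_1+\cdots+w_h .
\]
Then $h+1$ stored packets serve $h+2$ users. However, the last user holds $z$ only in a masked form, and when it decodes, the messages sent to the path users appear as interference. Letting the delivery cancel the unwanted part of a coded cache symbol is the idea of Tian and Chen \cite{TC}. Here the cancellation must also cost less than the saved memory is worth.

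To achieve this we cut each file into three layers, and cache the first layer less than the others by a fraction of about $1/k$. The first layer then needs some auxiliary rounds, and these have unused labels that can carry the corrections. The imbalance raises the product of load and memory by a fraction of about $2/(9k^2)$, while the paths lower it by about $3/(9k^2)$. Up to constants, the paths fit in a square if $\ell\leq k^2$, and a square has enough pairs of users if $k\ell^2\geq1/\mu$. This leads to $k$ of order $\mu^{-1/5}$. We now give the exact construction.

\subsection{The Construction}
Let $k\geq3$, $\ell\geq2$ and $\rho$ be integers, put $g=\nu\ell^2-1$, and assume that
\begin{equation}\label{eq:cond}
k\mid\rho,\qquad \nu\ell\leq k^2,\qquad 2(g+1)\leq\rho\leq g(k-2)/2 .
\end{equation}
The groups now consist of $g+1$ users each. The users anchored in one square form a group. The remaining users are grouped arbitrarily, and the last group is filled with virtual users, who request $W_1$ and for whom nothing is stored.

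Let $q=\rho gk(k+1)$. In each group we reserve the following distinct labels:
\begin{itemize}
\item for every user $u$, a set $\mathcal X_u$ of $gk^2$ labels and a set $\mathcal Y_u$ of $g(k+1)(k-2)$ labels;
\item for every ordered pair $p=(u,v)$ of distinct users, a label $e_p$ and labels $f_{p,j},f^*_{p,j}$ for $j\in[k]$.
\end{itemize}
These are $(g+1)g(2k^2+k-1)$ labels, which is at most $q$ by \eqref{eq:cond}.

For a pair $p=(u,v)$ in a square, consider the path in the square from the anchor of $u$ to the anchor of $v$ that follows first a row and then a column. It has no edges if the anchors coincide. Each of its edges is a Type II user of the same group. A fixed edge lies on the paths of at most $\ell^3/2$ ordered pairs of nodes, and hence of at most $\nu^2\ell^3/2\leq g\nu\ell\leq gk^2$ pairs $p$. So each edge $w$ can give a different label of $\mathcal X_w$ to every pair whose path uses it. Let $\mathcal P_p$ be the set of labels given to $p$. In the groups that do not come from squares, put $\mathcal P_p=\emptyset$.

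\textbf{The placement phase.} Each file is an array in which every packet consists of three equal parts, called layers. We write $\mathbf W$ for the list of all files, and a superscript $1$, $2$ or $3$ selects a layer. We make the following \emph{items} available.
\begin{itemize}
\item Every user $u$ gets $\mathbf W^1|_x$ and $\mathbf W^3|_x$ for $x\in\mathcal X_u$, and $\mathbf W^2|_y$ for $y\in\mathcal Y_u$.
\item For every pair $p=(u,v)$, user $u$ gets $\mathbf W^2|_{e_p}$ and $\mathbf W^2|_{f_{p,j}}$ for $j\in[k]$. User $v$ gets
\begin{equation}\label{eq:items}
\mathbf W^2|_{e_p}+\sum_{x\in\mathcal P_p}\mathbf W^3|_x,\qquad
\mathbf W^2|_{f_{p,j}}+\mathbf W^1|_{f^*_{p,j}},\qquad
\mathbf W^3|_{f^*_{p,j}}\qquad(j\in[k]).
\end{equation}
\end{itemize}
An item has the size of $N/(3q)$ files, and the number of items per user is
\[
2gk^2+g(k+1)(k-2)+g(k+1)+g(2k+1)=g(3k^2+2k).
\]

Every item is stored at the anchor of its user, with one exception for each pair $p=(u,v)$ in a square. Let $a_0,\ldots,a_h$ be the path of $p$, and let $x_1,\ldots,x_h$ be the labels of $\mathcal P_p$ in the order of the edges. For $0\leq t\leq h$, node $a_t$ stores
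\[
\mathbf W^2|_{e_p}+\mathbf W^3|_{x_1}+\cdots+\mathbf W^3|_{x_t}.
\]
User $u$ reads $\mathbf W^2|_{e_p}$ at $a_0$, and user $v$ reads the first item of \eqref{eq:items} at $a_h$. User $\{a_{t-1},a_t\}$ obtains $\mathbf W^3|_{x_t}$ as the sum of two stored values. These $h+2$ items need no other storage, so one item is saved per pair, that is, $g$ items per user. Since $3k^2+2k-1=(3k-1)(k+1)$, the average memory ratio is
\begin{equation}\label{eq:memD}
\frac{\nu g(3k^2+2k-1+\zeta)}{3q}\leq\frac{\nu}{\rho}\Big(1-\frac1{3k}+\zeta\Big).
\end{equation}

\textbf{The delivery phase.} There are $\rho$ main rounds, indexed by $(s,i)\in[\rho/k]\times[k]$, and $\rho/k$ auxiliary rounds, indexed by $s$. Within a group, their messages at label $x$ are denoted by $V_{s,i,x}$ and $V'_{s,x}$. They have three layers and are chosen as follows.
\begin{enumerate}
\item[(M1)] The $(\rho+\rho/k)gk^2=q$ main and auxiliary messages at the labels of $\mathcal X_u$ are the $q$ slices of $W_{d_u}$, in any order.
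\item[(M2)] The $\rho gk$ main messages at the labels $f^*_{p,j}$, where $p$ has second member $u$, repeat the $\rho gk$ auxiliary messages of $u$ from (M1).
\item[(M3)] For each unordered pair $\{u,v\}$ there are $2\rho(k+1)$ main messages at the labels $e_p,f_{p,j}$ with $p\in\{(u,v),(v,u)\}$. Each has the form $W_{d_u}|_y+W_{d_v}|_{y'}$ with $y\in\mathcal Y_v$ and $y'\in\mathcal Y_u$, and no $y$ or $y'$ occurs twice for this pair. This is possible because $2\rho\leq g(k-2)$.
\item[(M4)] The $\rho|\mathcal Y_u|=q-2\rho g(k+1)$ main messages at the labels of $\mathcal Y_u$ are the slices of $W_{d_u}$ that are not addressed to $u$ in (M3).
\end{enumerate}
All other messages are zero. Let $X_{s,i}$ and $X'_s$ be the arrays given by \eqref{eq:round}.

For a group $\beta$ and $i\in[k]$, let $\theta_i^\beta$ be the operator along coordinate $\beta$ such that $(\theta_i^\beta P)|_{e_p}=P|_{f_{p,i}}$ for all pairs $p$ of the group, and all other $\beta$-slices of $\theta_i^\beta P$ are zero. The operator $\bar\theta_i^\beta=\sum_{\beta'\neq\beta}\theta_i^{\beta'}$ also acts on $\beta$-slices. In group $\beta$, put
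\[
\widetilde V_{s,i,x}=V_{s,i,x}+\bar\theta_i^\beta V'_{s,x}.
\]
Define a one-layer correction array $\Gamma_s^\beta$ by
\begin{equation}\label{eq:Gamma}
\Gamma_s^\beta|_{f^*_{p,i}}=\sum_{x\in\mathcal P_p}\widetilde V^3_{s,i,x}\qquad\text{for all $p$ and $i$},
\end{equation}
with all other $\beta$-slices zero. The server broadcasts the arrays
\begin{equation}\label{eq:T}
T_{s,i}=X_{s,i}+\sum_{\beta}\theta_i^\beta X'_s,\qquad
T'_s=(X'_s)^1+\sum_\beta\Gamma_s^\beta .
\end{equation}
Each $T_{s,i}$ has three layers and each $T'_s$ has one, so the load is $\rho+\rho/(3k)$.

\begin{lemma}\label{lem:decode}\rm
Every user recovers its requested file from its items and the arrays in \eqref{eq:T}.
\end{lemma}
The proof is in Appendix \ref{app:decode}.

For a given $\mu$, take $k=\lceil3\mu^{-1/5}\rceil$ and $\ell=\lfloor k^2/\nu\rfloor$. Let $\rho$ be the least multiple of $k$ that is greater than $\frac{\nu}{\mu}(1-\frac1{3k})$. As $\mu\to0$,
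\[
\rho\sim\frac{\nu}{\mu},\qquad g\sim\frac{k^4}{\nu}=O(\mu^{-4/5}),\qquad \frac{g(k-2)}{2}\sim\frac{243}{2\nu\mu}.
\]
Since $2\nu^2<243$, condition \eqref{eq:cond} holds for small $\mu$. On large grids \eqref{eq:memD} is at most $\mu$. The load is at most
\[
\frac{\nu}{\mu}\Big(1-\frac1{9k^2}\Big)+2k=\frac{\nu}{\mu}-\Big(\frac1{81}-o(1)\Big)\nu\mu^{-3/5}.
\]

\begin{theorem}[Scheme D]\label{th:D}\rm
Under \eqref{eq:cond} there is a scheme with linear placement, memory ratio at most $\frac{\nu}{\rho}(1-\frac1{3k}+\zeta)$ and load $\rho(1+\frac1{3k})$. Hence, for every sufficiently small fixed $\mu>0$ and all sufficiently large $K_1,K_2$,
\[
R^*_{\rm lin}\leq\frac{\nu}{\mu}-\frac{\nu}{100}\,\mu^{-3/5}.
\]
\end{theorem}

\section{Performance analyses}\label{sec:lower}
In this section we show that the savings of Schemes C and D have the largest possible orders. Fix $\mu$ and an integer $J\geq1$, and put
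\[
\ell=4^J,\qquad\delta=1/\ell,\qquad\mathcal S=\{0,\delta,2\delta,\ldots,3\},\qquad\tau=\mu/\nu .
\]
Consider any scheme with linear placement and load $R$. We write $\preceq$ and $\succeq$ for inequalities that hold up to an additive error which tends to zero as $K_1,K_2\to\infty$, at a rate depending only on $\mu$ and $\ell$. Since $N\geq U$, the quantity $1/N$ is such an error. The number of these inequalities that we combine is bounded in terms of $\ell$.

\subsection{Reduction to One Square}
We work with subspaces of the space of linear forms on the library. Node $a$ stores a subspace $Z_a$, and file $n$ corresponds to a subspace that we also denote by $W_n$. For an uncoded placement, ``subspace'' will always mean a subspace spanned by library symbols. This class is closed under sums and intersections.

Measure entropy in field symbols, and put
\[
|B|=\frac{\dim B}{NF},\qquad h_{\mathbf d}(B)=\frac{\tau}{F}H(X_{\mathbf d}\mid B),
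\]
where we condition on the values of the forms in $B$. The function $h_{\mathbf d}$ is nonincreasing. Moreover $H(X_{\mathbf d}\mid B)=H(X_{\mathbf d},B)-\dim B$, so submodularity of entropy and the dimension formula give
\begin{equation}\label{eq:submod}
h_{\mathbf d}(B)+h_{\mathbf d}(B')\geq h_{\mathbf d}(B+B')+h_{\mathbf d}(B\cap B').
\end{equation}

We will select a square $Q^*$ and fix the demands of some users not contained in it. All other demands are independent and uniform on $[N]$. A \emph{local subspace} is a subspace that may depend on the demands of the users contained in $Q^*$. For a local subspace let $h(B)=\E\,h_{\mathbf d}(B)$ and $\|B\|=\E|B|$. Inequality \eqref{eq:submod} holds for $h$ as well.

\begin{lemma}\label{lem:chain}\rm
The square $Q^*$ and the fixed demands can be chosen so that there are nonrandom subspaces $0=Y_0\subseteq Y_\delta\subseteq\cdots\subseteq Y_3$ with
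\begin{equation}\label{eq:min}
s\,h(B)+\|B\|\succeq s\,h(Y_s)+\|Y_s\|
\end{equation}
for all $s\in\mathcal S$ and all local subspaces $B$.
\end{lemma}
The chain is a subspace version of the principal partition of a submodular function \cite{Fuj}. Put $x_s=1-\|Y_s\|$, and let $\sigma$ be a random variable in $\{\delta,2\delta,\ldots,3,\infty\}$ with $\Pr(\sigma>s)=x_s$ for $s\in\mathcal S$. Taking $B=Y_{s-\delta}$ in \eqref{eq:min} gives $h(Y_{s-\delta})-h(Y_s)\succeq\Pr(\sigma=s)/s$. Summing over $s>0$ yields
\begin{equation}\label{eq:R}
\tau R\geq h(0)\succeq\E[1/\sigma].
\end{equation}
It remains to show that $\sigma$ cannot be much larger than $1$ on average. For a local subspace $B$ define
\[
I_s(B)=h(Y_s)-h(B+Y_s)\geq0,\qquad D_s(B)=\|B+Y_s\|-\|Y_s\|-sI_s(B).
\]
In particular $D_0(B)=\|B\|$.

\begin{lemma}\label{lem:rules}\rm
For local subspaces $B,B'$ and $s\in\mathcal S$, the following statements hold.
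\begin{enumerate}
\item[(a)] $D_s(B)\succeq0$ and $D_s(B+B')\preceq D_s(B)+D_s(B')$.
\item[(b)] If $s<3$, then $D_{s+\delta}(B)\preceq D_s(B)-\delta I_{s+\delta}(B)$.
\item[(c)] Let $u\subseteq Q^*$ be a user. If $B$ contains $Z_a$ for all $a\in u$ and does not depend on $d_u$, then
\[
I_s(B+W_{d_u})-I_s(B)\geq\tau(1-\|B+Y_s\|)\geq\tau(x_s-\|B\|).
\]
\end{enumerate}
\end{lemma}
Lemmas \ref{lem:chain} and \ref{lem:rules} are proved in Appendix \ref{app:lower}. Part (c) is the successive decoding step familiar from \cite{WTP,YMA,YMA2}. We apply it along a tree of nested squares instead of a single ordering of the users.

For $0\leq i\leq J$, divide $Q^*$ into squares of side $4^i$, which we call squares of \emph{level} $i$. The level of a user $u\subseteq Q^*$ is the least level of a square containing it. Let $\gamma_i\nu16^i$ be the number of users contained in a square of level $i$. Every shape has between $(4^i-1)^2$ and $16^i$ translates there, so $1-2\cdot4^{-i}\leq\gamma_i\leq1$. Put $\gamma_{-1}=0$ and $\Delta_i=\gamma_i-\gamma_{i-1}$. Then $Q^*$ contains $\Delta_i\nu\ell^2$ users of level $i$, and
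\begin{equation}\label{eq:cost}
0\leq\Delta_i\leq8\cdot4^{-i},\qquad\sum_{i=0}^J\Delta_i16^i\leq11\ell .
\end{equation}
The last sum is a normalized form of Dasgupta's cost of a hierarchical clustering \cite{Das}.

For a square $Q$ of level $i$ let
\[
B_Q=\sum_{a\in Q}Z_a+\sum_{u\subseteq Q}W_{d_u},\qquad\text{so that}\qquad\|B_Q\|\preceq16^i\mu .
\]
We \emph{build} $B_Q$ in two steps. First we add up the subspaces of its sixteen subsquares, or take $Z_a$ if $Q=\{a\}$. Then we add the files of its users of level $i$, one at a time. Lemma \ref{lem:rules}(c) applies to each of these additions, and each of them increases $\|\cdot\|$ by at most $1/N$.

\subsection{Uncoded Placement}
Put $\Psi(B)=\|B\|-\delta\sum_{s>0}I_s(B)$. By Lemma \ref{lem:rules}(a) and (b), $\Psi(B)\succeq D_3(B)\succeq0$. Subspaces spanned by library symbols satisfy
\begin{equation}\label{eq:distr}
(B+Y_s)\cap(B'+Y_s)=(B\cap B')+Y_s .
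\end{equation}
Hence $I_s$ is supermodular by \eqref{eq:submod}, and
\[
\Psi(B+B')\leq\Psi(B)+\Psi(B')-\Psi(B\cap B')\preceq\Psi(B)+\Psi(B').
\]

Let $\xi=\delta\sum_{s>0}x_s=\E\min\{\sigma-\delta,3\}$. We build $B_{Q^*}$ level by level, starting from $\sum_{a\in Q^*}\Psi(Z_a)\leq\ell^2\mu$. By Lemma \ref{lem:rules}(c), the file of a user of level $i$ lowers $\Psi$ by an amount $\succeq\tau(\xi-3\cdot16^i\mu)$. Using $\nu\tau=\mu$ and \eqref{eq:cost}, we get
\[
0\preceq\Psi(B_{Q^*})\preceq\ell^2\mu\,(1-\gamma_J\xi+33\ell\mu).
\]
Since $\xi\leq3$ and $1-\gamma_J\leq2/\ell$, this gives $\xi\preceq1+6/\ell+33\ell\mu$. Finally $1/\sigma\geq2-\min\{\sigma,3\}$, so \eqref{eq:R} yields
\begin{equation}\label{eq:lowU}
\tau R\succeq2-\xi-\delta\succeq1-\frac7\ell-33\ell\mu .
\end{equation}

\subsection{Linear Placement}
Identity \eqref{eq:distr} fails for general subspaces, and Scheme D shows that \eqref{eq:lowU} fails too. We can still merge squares at a single value of $s$, and we let this value grow with the level. Put $\epsilon=\ell^2\mu$ and assume $\epsilon\leq1/10$. Let $s_i=(1-2^{2-i})^+$ for $0\leq i\leq J$, and $s_{J+1}=1$. All these numbers belong to $\mathcal S$.

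Let $Q$ have level $i$. Adding the files of all users contained in $Q$ to $\sum_{a\in Q}Z_a$ and applying Lemma \ref{lem:rules}(c) each time gives
\begin{equation}\label{eq:IQ}
I_s(B_Q)\geq\gamma_i16^i\mu\,(1-\|B_Q+Y_s\|)\succeq\gamma_i16^i\mu\,(x_s-16^i\mu).
\end{equation}
We now bound $D=D_1(B_{Q^*})$ from both sides.

\emph{Upper bound.} Start from $\sum_{a\in Q^*}D_0(Z_a)\leq\epsilon$. For $i=0,\ldots,J$, build the squares of level $i$ at $s=s_i$, and then raise $s$ to $s_{i+1}$ in steps of $\delta$. By Lemma \ref{lem:rules}(a), merging does not increase the sum of the values $D_s$, up to the error. By (c), each user of level $i$ lowers this sum by an amount $\succeq s_i\tau(x_{s_i}-16^i\mu)$. The effect of raising $s$ is given by (b) and \eqref{eq:IQ}. Therefore
\begin{align*}
\frac D\epsilon&\preceq1-\sum_{i=0}^J\Delta_is_i(x_{s_i}-16^i\mu)-\sum_{i=0}^J\gamma_i\,\delta\sum_{s_i<s\leq s_{i+1}}(x_s-16^i\mu)\\
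&\leq1-\sum_{i=0}^J\Delta_i\Big(s_ix_{s_i}+\delta\sum_{s_i<s\leq1}x_s\Big)+16\mu\ell^{3/2}.
\end{align*}
The second line uses \eqref{eq:cost} and $\sum_i(s_{i+1}-s_i)16^i\leq4\sum_i8^i\leq5\ell^{3/2}$.

The expression in parentheses equals $\E[\mathbf 1\{\sigma>s_i\}\min\{\sigma-\delta,1\}]$. So the sum over $i$ equals $\E[\gamma_{\iota}\min\{\sigma-\delta,1\}]$, where $\iota$ is the largest $i\leq J$ with $s_i<\sigma$. If $\iota=J$, then $1-\gamma_\iota\leq2/\ell$. Otherwise $\sigma\leq s_{\iota+1}=1-2^{1-\iota}$, and hence $1-\gamma_\iota\leq2\cdot4^{-\iota}\leq(1-\sigma)^2$. It follows that
\begin{equation}\label{eq:Dup}
\frac D\epsilon\preceq1-\E\Big[\min\{\sigma,1\}-\big((1-\sigma)^+\big)^2\Big]+\frac3\ell+16\mu\ell^{3/2}.
\end{equation}

\emph{Lower bound.} Here $I_s$ and $D_s$ are evaluated at $B_{Q^*}$. Put $\Sigma=\delta\sum_{s>1}I_s$ and $\xi'=\delta\sum_{s>1}x_s$. By Lemma \ref{lem:rules}(a) and (b), $\Sigma\preceq D$, and $D_s\preceq D$ for $s>1$. For such $s$,
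\[
1-\|B_{Q^*}+Y_s\|=x_s-D_s-sI_s\succeq x_s-D-3I_s .
\]
Substituting this in the first inequality of \eqref{eq:IQ} and summing over $s>1$ gives $\Sigma\succeq\gamma_J\epsilon(\xi'-2D-3\Sigma)$. Thus $(1+5\gamma_J\epsilon)D\succeq\gamma_J\epsilon\xi'$. Let $\sigma'=(\min\{\sigma,3\}-1)^+\in[0,2]$. Since $\E\sigma'-\delta\leq\xi'\leq\E\sigma'$, we obtain
\begin{equation}\label{eq:Dlow}
\frac D\epsilon\succeq\Big(1-\frac2\ell-5\epsilon\Big)\xi'\geq(1-5\epsilon)\E\sigma'-\frac5\ell .
\end{equation}

\emph{Combining the bounds.} Define $\phi(\sigma)=\min\{\sigma,1\}-((1-\sigma)^+)^2+(1-5\epsilon)\sigma'$. By \eqref{eq:Dup} and \eqref{eq:Dlow},
\[
\E\phi(\sigma)\preceq1+8/\ell+16\mu\ell^{3/2}.
\]
On the other hand, $1/\sigma+\phi(\sigma)\geq2-19\epsilon^2$ in each of the three possible cases.
\begin{itemize}
\item If $\sigma\leq1$, the left side is $2+(1-\sigma)^2(1/\sigma-1)\geq2$.
\item If $1<\sigma\leq3$, it is $2+\sigma'^2/\sigma-5\epsilon\sigma'\geq2+\sigma'^2/3-5\epsilon\sigma'\geq2-75\epsilon^2/4$.
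\item If $\sigma=\infty$, it is $3-10\epsilon\geq2$.
\end{itemize}
Together with \eqref{eq:R}, this gives
\begin{equation}\label{eq:lowL}
\tau R\succeq1-\frac8\ell-16\mu\ell^{3/2}-19\mu^2\ell^4 .
\end{equation}

\subsection{The Optimal Loads}
Let $\mu\leq10^{-5}$. In \eqref{eq:lowU} choose the power of four $\ell=z\mu^{-1/2}$ with $1/4<z\leq1$. In \eqref{eq:lowL} choose the power of four $\ell=z\mu^{-2/5}$ with $1/4<z\leq1$, so that $\epsilon\leq\mu^{1/5}\leq1/10$. By convexity, $7/z+33z\leq40$ and $8/z+16z^{3/2}+19z^4\leq43$ on this interval. Increasing each constant by one absorbs the error on large grids.

\begin{theorem}[Lower bounds]\label{th:lower}\rm
For every $0<\mu\leq10^{-5}$ there is $K_0$ such that, for all $K_1,K_2\geq K_0$, $N\geq U$ and $M=\mu N$,
\[
R^*_{\rm u}\geq\frac\nu\mu-41\nu\mu^{-1/2},\qquad R^*_{\rm lin}\geq\frac\nu\mu-44\nu\mu^{-3/5}.
\]
\end{theorem}

Theorems \ref{th:C}, \ref{th:D} and \ref{th:lower} together give our main result.

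\begin{theorem}\label{th:main}\rm
There are absolute constants $c,C,\mu_0>0$ with the following property. For every $\frac{\sqrt2}2\leq r\leq1$ and $0<\mu\leq\mu_0$ there is $K_0$ such that, for all $K_1,K_2\geq K_0$, $N\geq U$ and $M=\mu N$,
\[
c\mu^{-1/2}\leq\frac\nu\mu-R^*_{\rm u}\leq C\mu^{-1/2},\qquad
c\mu^{-3/5}\leq\frac\nu\mu-R^*_{\rm lin}\leq C\mu^{-3/5}.
\]
\end{theorem}

\begin{remark}\rm
In this regime, \eqref{eq:AB} shows that the loads of Schemes A and B exceed $R^*_{\rm u}$ by $\Theta(\mu^{-1/2})$ and $R^*_{\rm lin}$ by $\Theta(\mu^{-3/5})$. Their multiplicative gaps are therefore $1+\Theta(\mu^{1/2})$ and $1+\Theta(\mu^{2/5})$. Also $R^*_{\rm u}-R^*_{\rm lin}=\Theta(\mu^{-3/5})$. These are statements about orders of growth. The constants are not optimized, and Scheme D overtakes Scheme C only for extremely small $\mu$. As in \cite{CXZW}, the number of packets per file is exponential in $K_1K_2$.
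\end{remark}

\section{Conclusion}\label{sec:conclusion}
For large 2D caching-aided UDNs with small caches and $N\geq U$, we determined the order of the possible improvement over the schemes of \cite{CXZW}. It is $(N/M)^{1/2}$ files under uncoded placement, attained by coding along paths in the delivery. It is $(N/M)^{3/5}$ files under linear placement, attained by coding along paths in the caches. The constants in front of these terms, and the optimal load under nonlinear placement, are not determined here.

\appendices
\section{The proof of Lemma \ref{lem:decode}}\label{app:decode}
Fix a group $\beta$, in which all slices are taken. By Lemma \ref{lem:round},
\[
X_{s,i}|_x=V_{s,i,x}+L_{s,i}(\mathbf W|_x),\qquad X'_s|_x=V'_{s,x}+L'_s(\mathbf W|_x).
\]
The linear maps do not depend on $x$ and act in the same way on each layer. Put $\widetilde L_{s,i}=L_{s,i}+\bar\theta_i^\beta L'_s$. The auxiliary messages vanish outside the sets $\mathcal X_u$, so $\widetilde V_{s,i,x}=V_{s,i,x}$ at all other labels. From \eqref{eq:T} we get
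\begin{align}
T_{s,i}|_{e_p}&=V_{s,i,e_p}+\widetilde L_{s,i}(\mathbf W|_{e_p})+L'_s(\mathbf W|_{f_{p,i}}),\label{eq:Te}
\end{align}
and, for every label $x$ that is not of the form $e_p$,
\begin{align}
T_{s,i}|_x&=\widetilde V_{s,i,x}+\widetilde L_{s,i}(\mathbf W|_x),\label{eq:Tx}\\
T'_s|_x&=(V'_{s,x})^1+\Gamma^\beta_s|_x+L'_s(\mathbf W^1|_x)+L''_s(\mathbf W^3|_x),\label{eq:Tp}
\end{align}
where $L''_s$ is a linear map. To check \eqref{eq:Tp}, expand $\Gamma_s^{\beta'}$ for $\beta'\neq\beta$. The terms containing $\theta_i^\beta$ vanish at $x$. Every other term is obtained from $\mathbf W^3$ by operators along coordinates other than $\beta$, and these commute with taking slices.

\emph{Layer 1.} For $x\in\mathcal X_u$, user $u$ has $\mathbf W^1|_x$ and $\mathbf W^3|_x$, and $\Gamma_s^\beta|_x=0$. It obtains $(V'_{s,x})^1$ from \eqref{eq:Tp} and $\widetilde V^1_{s,i,x}$ from \eqref{eq:Tx}, and hence $V^1_{s,i,x}$. By (M1) these are all the slices of $W^1_{d_u}$.

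\emph{Layer 3.} If $p$ has second member $u$, then $u$ has $\mathbf W^3|_{f^*_{p,j}}$. By \eqref{eq:Tx} it obtains the third layer of all main messages at these labels. By (M2) it thus knows $(V'_{s,x})^3$ for all $s$ and all $x\in\mathcal X_u$. It also obtains $\widetilde V^3_{s,i,x}$ from \eqref{eq:Tx}, and hence $V^3_{s,i,x}$. By (M1) this gives $W^3_{d_u}$.

\emph{Layer 2.} Each user obtains the second layer of its messages in (M4) from \eqref{eq:Tx}. Now let $p=(u,v)$. User $u$ has $\mathbf W^2|_{e_p}$ and all $\mathbf W^2|_{f_{p,j}}$, so it obtains $V^2_{s,i,e_p}$ and $V^2_{s,i,f_{p,j}}$ from \eqref{eq:Te} and \eqref{eq:Tx}. User $v$ computes
\[
T^2_{s,i}|_{f_{p,j}}+T^1_{s,i}|_{f^*_{p,j}}
=V^2_{s,i,f_{p,j}}+V^1_{s,i,f^*_{p,j}}+\widetilde L_{s,i}\big(\mathbf W^2|_{f_{p,j}}+\mathbf W^1|_{f^*_{p,j}}\big).
\]
The second term on the right is a slice of $W^1_{d_v}$, which $v$ has already decoded, and the third is known from \eqref{eq:items}. So $v$ obtains $V^2_{s,i,f_{p,j}}$. It also computes
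\begin{align*}
T^2_{s,i}|_{e_p}+\sum_{x\in\mathcal P_p}T^3_{s,i}|_x+T'_s|_{f^*_{p,i}}
={}&V^2_{s,i,e_p}+\Big(\sum_{x\in\mathcal P_p}\widetilde V^3_{s,i,x}+\Gamma_s^\beta|_{f^*_{p,i}}\Big)\\
&+\widetilde L_{s,i}\Big(\mathbf W^2|_{e_p}+\sum_{x\in\mathcal P_p}\mathbf W^3|_x\Big)\\
&+L'_s\big(\mathbf W^2|_{f_{p,i}}+\mathbf W^1|_{f^*_{p,i}}\big)+L''_s\big(\mathbf W^3|_{f^*_{p,i}}\big).
\end{align*}
The first parenthesis vanishes by \eqref{eq:Gamma}, and the last three terms are known from \eqref{eq:items}. So $v$ obtains $V^2_{s,i,e_p}$.

Hence both members of a pair know the second layer $W^2_{d_u}|_y+W^2_{d_v}|_{y'}$ of each of their messages in (M3). Since $y\in\mathcal Y_v$ and $y'\in\mathcal Y_u$, each of them can remove the slice meant for the other. Together with (M4), this gives every user the whole second layer of its file. \hfill$\square$

\section{The proofs of Lemmas \ref{lem:chain} and \ref{lem:rules}}\label{app:lower}
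\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $Q_1,\ldots,Q_m$ be the disjoint $\ell\times\ell$ squares, and let all demands be independent and uniform. Let $\mathcal D_i$ denote the demands of the users contained in one of $Q_1,\ldots,Q_i$. For $0\leq i\leq m$ and $s\in\mathcal S$ put
\[
G_i(s)=\min_Y\E\big[s\,h_{\mathbf d}(Y)+|Y|\ \big|\ \mathcal D_i\big].
\]
Taking $Y$ to be the whole space shows that $0\leq G_i(s)\leq1$. The differences
\[
G_{i-1}(s)-\E[G_i(s)\mid\mathcal D_{i-1}]
\]
are nonnegative, and their expectations sum over $i$ and $s$ to at most $|\mathcal S|$. So for some $i$ and some value of $\mathcal D_{i-1}$, the difference is at most $|\mathcal S|/m$ for every $s$. Fix this value and let $Q^*=Q_i$.

The function $\Phi_s(Y)=s\,h(Y)+|Y|$ on nonrandom subspaces is submodular, so the sum of two minimizers is a minimizer. Let $Y_s$ be the largest one. Clearly $Y_0=0$. A local subspace $B$ is determined by $\mathcal D_i$, and therefore
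\[
s\,h(B)+\|B\|\geq\E[G_i(s)\mid\mathcal D_{i-1}]\geq\Phi_s(Y_s)-|\mathcal S|/m .
\]
Since $m\to\infty$, this is \eqref{eq:min}.

Finally let $s<s'$. We have $\Phi_s(Y_s)\leq\Phi_s(Y_s\cap Y_{s'})$ and $h(Y_s)\leq h(Y_s\cap Y_{s'})$, so $\Phi_{s'}(Y_s)\leq\Phi_{s'}(Y_s\cap Y_{s'})$. Submodularity then gives $\Phi_{s'}(Y_s+Y_{s'})\leq\Phi_{s'}(Y_{s'})$. As $Y_{s'}$ is the largest minimizer, $Y_s\subseteq Y_{s'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
(a) The first claim is \eqref{eq:min} applied to $B+Y_s$. By \eqref{eq:submod} and the dimension formula,
\[
D_s(B)+D_s(B')\geq D_s(B+B')+D_s\big((B+Y_s)\cap(B'+Y_s)\big),
\]
and the last term is $\succeq0$.

(b) Let $B^\circ=(B+Y_s)\cap Y_{s+\delta}$, which contains $Y_s$. Applying \eqref{eq:submod} and the dimension formula to $B+Y_s$ and $Y_{s+\delta}$ gives
\begin{gather*}
I_s(B)-I_{s+\delta}(B)\leq I_s(B^\circ),\\
\|B+Y_s\|+\|Y_{s+\delta}\|=\|B+Y_{s+\delta}\|+\|B^\circ\| .
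\end{gather*}
Hence $D_s(B)-D_{s+\delta}(B)-\delta I_{s+\delta}(B)\geq D_s(B^\circ)\succeq0$.

(c) Fix all demands other than $d_u$, which fixes $B'=B+Y_s$. Since $X_{\mathbf d}$ and $B'$ determine $W_{d_u}$,
\[
H(X_{\mathbf d}\mid B')-H(X_{\mathbf d}\mid B'+W_{d_u})=H(W_{d_u}\mid B').
\]
The average of the right side over $d_u$ is at least $\frac1NH(W_1,\ldots,W_N\mid B')=F(1-|B'|)$. Multiplying by $\tau/F$ and averaging over the other demands gives the first inequality. The second follows from $\|B+Y_s\|\leq\|B\|+\|Y_s\|$.
\end{proof}

\end{document}
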